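\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\dd{\,\mathrm{d}}
\newcommand\cM{\mathcal{M}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Passivity and the convergence of the non-overlapping Schwarz method in time for parabolic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the classical Schwarz method in time, without overlap, for unconstrained linear-quadratic parabolic control problems with bounded control and observation operators and no final target. With under-relaxation, the method converges for every control penalization and every time decomposition if and only if the control system is passive, up to an isometric change of the observation. Otherwise, there is a positive threshold for the penalization below which the method diverges on suitable decompositions, for every relaxation parameter. These decompositions become arbitrarily close to uniform as the penalization tends to zero. The smallest shift of the state operator that makes the system passive is the exact worst-case convergence exponent on fine, nearly uniform decompositions. For the heat equation with local control and local observation, convergence for all penalizations and decompositions holds exactly when the two regions coincide.
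\end{abstract}

\section{Introduction}\label{sec:1}

Schwarz designed his alternating method for overlapping subdomains~\cite{Schwarz1870}, and for elliptic problems the overlap is what makes it converge; see~\cite{Gander2008} for the history. Without overlap one has to exchange other data, for instance Robin data~\cite{Lions1990}. Conditions of Robin type were also used by Lagnese and Leugering~\cite{Lagnese2004} to decompose optimal control problems in time. Gander and Kwok~\cite{Gander2016} then found that, for a parabolic control problem, two non-overlapping time subdomains may simply send the state forward and the adjoint state backward. They explained this by a Robin condition that appears when the adjoint state is eliminated. Gander and Lu~\cite{GanderLu} compared eight ways of exchanging Dirichlet or Neumann data, and showed that only the two which respect the forward-backward structure of the optimality system are useful. Liu and Wang~\cite{LiuWang} proved convergence for the heat equation by an energy identity, and Lu and Vanzan~\cite{LuVanzan} obtained a bound independent of the number of equal subdomains. We refer to~\cite{Kwok2017} for energy estimates for an optimized variant, and to~\cite{CocquetLu} for controllability problems.

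In the results just quoted for the classical method, the whole state is controlled and observed. For other problems, Heinkenschloss~\cite{Heinkenschloss2005} reported spectral radii larger than one for closely related block Gauss--Seidel iterations. The optimality systems are forward-backward in both cases, so some further property must decide convergence. To identify it, we consider for a target $\hat z\in L^2(0,T;Z)$ and a parameter $\nu>0$ the problem
\begin{equation}\label{eq:model}
\begin{aligned}
\min_{y,u}\ &\frac12\int_0^T\|Cy-\hat z\|^2\dd t+\frac\nu2\int_0^T\|u\|^2\dd t,\\
&\text{subject to}\quad \dot y+Ay=Bu,\quad y(0)=y_0 .
\end{aligned}
\end{equation}
Throughout the paper, $Y$, $U$ and $Z$ are separable Hilbert spaces, complexified if they are real, and $B:U\to Y$ and $C:Y\to Z$ are bounded. The operator $-A$ generates a strongly continuous semigroup on $Y$ which is compact for $t>0$. This includes parabolic equations on bounded domains, and also arbitrary matrices $A$, $B$, $C$. We assume no symmetry, commutativity or controllability. The optimal control is $u=\nu^{-1}B^*\lambda$, where $(y,\lambda)$ is the mild solution of
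\begin{equation}\label{eq:opt}
\left\{
\begin{aligned}
\dot y+Ay&=\nu^{-1}BB^*\lambda, & y(0)&=y_0,\\
\dot\lambda-A^*\lambda&=C^*(Cy-\hat z), & \lambda(T)&=0 .
\end{aligned}
\right.
\end{equation}

We show that the deciding property is passivity, in the sense of systems theory~\cite{Willems1972} and up to an isometric change of the observation. The under-relaxed Schwarz method converges for all $\nu$ and all decompositions of $(0,T)$ if and only if $(A,B,C)$ is passive on $(0,T)$. Sufficiency extends the energy argument of~\cite{LiuWang}, and the main work lies in the necessity. The latter is related in spirit to converse passivity theorems~\cite{Khong2017}, in which a system is tested against all passive feedbacks. Here the system is coupled only to its own adjoint, and we can choose only $\nu$ and the positions of the interfaces.

In Section~\ref{sec:2}, we describe the algorithm and its eigenvalues. In Section~\ref{sec:3}, we bound the convergence factor of passive systems on arbitrary decompositions. In Section~\ref{sec:4}, we show that every system has a sharp threshold $\nu_*\geq0$ for convergence on all decompositions. We prove in Section~\ref{sec:5} that $\nu_*=0$ only for passive systems, and we determine the worst-case convergence exponent. Section~\ref{sec:6} makes the criterion explicit for matrices and for the heat equation.

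\section{Dirichlet transmission conditions for many subdomains}\label{sec:2}

Let $0=t_0<\dots<t_N=T$ with $N\geq2$. We write $I_j:=(t_{j-1},t_j)$ and $h_j:=t_j-t_{j-1}$, and we denote the extreme lengths by $h_{\min}$ and $h_{\max}$. At iteration $k$, the algorithm solves the differential equations in~\eqref{eq:opt} on each $I_j$ with
\begin{equation}\label{eq:SD}
y_j^k(t_{j-1})=y_{j-1}^{k-1}(t_{j-1}),\qquad \lambda_j^k(t_j)=\lambda_{j+1}^{k-1}(t_j),
\end{equation}
except that the original conditions are kept at $0$ and $T$. This is the parallel version of the variant SD$_1$ of~\cite{GanderLu}. Each subproblem is the optimality system of a strongly convex quadratic problem, and is therefore well posed. The interface values $x^k:=(y_j^k(t_j),\lambda_{j+1}^k(t_j))_{j=1}^{N-1}$ satisfy $x^k=Sx^{k-1}+x_{\rm d}$, where $x_{\rm d}$ depends on the data. With a relaxation parameter $\theta>0$, the iteration becomes
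\begin{equation}\label{eq:relax}
x^k=(1-\theta)x^{k-1}+\theta(Sx^{k-1}+x_{\rm d}).
\end{equation}
We say that it converges if it does so for all initial guesses, and that it diverges if the error is unbounded for some initial guess. The convergence factor $\rho$ is the spectral radius of $S$.

We set $\kappa:=\nu^{-1/2}$ and $M:=CB$. For $s\in\R$, the impulse response and the input-output operator of the shifted system $(A+s,B,C)$ are
\[
g_s(t):=Ce^{-t(A+s)}B,\qquad (G_su)(t):=\int_0^tg_s(t-t')u(t')\dd t' .
\]
We omit the index when $s=0$. Both $g_s$ and $g_s^*$ are strongly continuous on $[0,T]$, and $g_s(0)=M$. A compact semigroup is norm continuous for $t>0$. Hence $G_s:L^2(0,T;U)\to L^2(0,T;Z)$ is compact, and so is $S$, by the variation of constants formula. We identify scalar functions $\alpha,\beta\in L^\infty(0,T)$ with multiplication operators, and define
\[
L_s(\alpha,\beta):=I+\alpha G_s^*\beta G_s .
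\]
By the Fredholm alternative, this operator is singular, that is, not invertible, exactly when it has a nonzero null vector. Since $G_s=e^{-st}Ge^{st}$, we have
\begin{equation}\label{eq:shift}
L_s(\alpha,\beta)=e^{-st}L(\alpha e^{2st},\beta e^{-2st})e^{st}.
\end{equation}

Let $\mu\neq0$. An eigenvector of $S$ for $\mu$ corresponds to subdomain solutions, not all zero, of the equations with $y_0=0$ and $\hat z=0$, such that
\[
y_j(t_j)=\mu y_{j+1}(t_j),\qquad \lambda_{j+1}(t_j)=\mu\lambda_j(t_j).
\]
Let $n(t):=j$ on $I_j$. These relations say that the functions given on $I_j$ by $\tilde y:=\mu^jy_j$ and $\tilde\lambda:=\mu^{-j}\lambda_j$ are continuous on $[0,T]$. They solve
\[
\dot{\tilde y}+A\tilde y=\nu^{-1}\mu^{2n}BB^*\tilde\lambda,\qquad
\dot{\tilde\lambda}-A^*\tilde\lambda=\mu^{-2n}C^*C\tilde y,\qquad \tilde y(0)=\tilde\lambda(T)=0 .
\]
With $u:=\nu^{-1}\mu^{2n}B^*\tilde\lambda$, we get $C\tilde y=Gu$ and $B^*\tilde\lambda=-G^*\mu^{-2n}Gu$, so that
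\[
u+\nu^{-1}\mu^{2n}G^*\mu^{-2n}Gu=0 .
\]
Conversely, a solution $u$ of this equation determines such a pair $(\tilde y,\tilde\lambda)$, and the pair vanishes if and only if $u$ does. This gives the following description of the spectrum.

\begin{lemma}\label{lem:eig}
A number $\mu\neq0$ is an eigenvalue of $S$ if and only if the operator $L(\kappa\mu^{2n},\kappa\mu^{-2n})$ is singular.
\end{lemma}

For $\mu=\pm1$, this operator is $I+\nu^{-1}G^*G$, which is invertible. Consequently, if $\rho\leq1$, then~\eqref{eq:relax} converges for every $\theta\in(0,1)$. If $S$ has an eigenvalue with $\re\mu>1$, then~\eqref{eq:relax} diverges for every $\theta>0$.

We will pass to limits several times. Let $\Phi_l$ and $\Phi$ be holomorphic functions on a connected open subset of $\CC$, whose values are compact perturbations of the identity. Assume that $\Phi_l\to\Phi$ locally uniformly in norm, and that $\Phi$ is invertible at some point. By the analytic Fredholm theorem~\cite[Theorem VI.14]{ReedSimon}, the singular points of $\Phi$ are isolated. On any sufficiently small circle around such a point $s_0$, the inverses $\Phi_l^{-1}$ are thus uniformly bounded for large $l$. If infinitely many $\Phi_l$ were invertible throughout the enclosed disc, the maximum principle would bound their inverses at $s_0$, and $\Phi(s_0)$ would be invertible. We have recalled a standard form of Hurwitz's theorem.

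\begin{lemma}\label{lem:hurwitz}
Under these assumptions, if $\Phi(s_0)$ is singular, then there are points $s_l\to s_0$ such that $\Phi_l(s_l)$ is singular for all large $l$.
\end{lemma}

\section{Passive systems}\label{sec:3}

\begin{definition}\label{def:passive}
The system $(A,B,C)$ is passive on $(0,T)$ if there is a partial isometry $V:U\to Z$, whose range contains the range of $g(t)$ for all $t\in[0,T)$, such that
\begin{equation}\label{eq:passive}
\re\int_0^T\ip{Gu}{Vu}\dd t\geq0\qquad\text{for all }u\in L^2(0,T;U).
\end{equation}
The passivity exponent is
\[
\sigma_*:=\inf\{\sigma\in\R:\ (A+\sigma,B,C)\text{ is passive on }(0,T)\},
\]
with $\sigma_*=+\infty$ if there is no such $\sigma$.
\end{definition}

For $U=Z$ and $V=I$, this is the usual condition that no net energy can be extracted from the system started at rest. The freedom in $V$ is needed because $S$ depends on $B$ and $C$ only through $BB^*$ and $C^*C$.

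Assume that $(A+\sigma,B,C)$ is passive on $(0,T)$. We first derive two pointwise estimates. For $u\in L^2(0,T;U)$ and $v\in L^2(0,T;Z)$, let
\[
z:=G_\sigma u,\quad p:=G_\sigma^*v,\quad
E(t):=\re\int_0^t\ip{z}{Vu}\dd t',\quad F(t):=\re\int_t^T\ip{v}{Vp}\dd t' .
\]
For $t\in(0,T)$ and $\xi\in U$, we apply~\eqref{eq:passive} for $G_\sigma$ to the two controls
\[
u1_{(0,t)}+\delta^{-1}\xi1_{(t,t+\delta)},\qquad V^*v1_{(t,T)}+\delta^{-1}\xi1_{(t-\delta,t)} .
\]
Using causality and $VV^*G_\sigma=G_\sigma$, we obtain as $\delta\to0$
\begin{align*}
E(t)+\re\ip{z(t)}{V\xi}+\tfrac12\re\ip{M\xi}{V\xi}&\geq0,\\
F(t)+\re\ip{\xi}{p(t)}+\tfrac12\re\ip{M\xi}{V\xi}&\geq0 .
\end{align*}
We take $\xi=-cV^*z(t)$ in the first line and $\xi=-cp(t)$ in the second, and optimize over $c\geq0$. This yields
\begin{equation}\label{eq:storage}
E\geq0,\qquad F\geq0,\qquad \|z\|^2\leq2\|M\|E,\qquad \|p\|^2\leq2\|M\|F .
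\end{equation}

Now let $\mu\neq0$ be an eigenvalue of $S$, and put $m:=\kappa(\mu/|\mu|)^{2n}$ and $w:=|\mu|^{-2n}e^{2\sigma t}$. By Lemma~\ref{lem:eig} and~\eqref{eq:shift}, the operator $L_\sigma(m/w,\bar mw)$ has a null vector $u\neq0$. We choose $v:=\bar mwz$, so that $u=-mp/w$. The nonnegative functions $e:=2wE$ and $f:=2F/w$ then satisfy on each $I_j$
\begin{equation}\label{eq:ef}
\dot e=2\sigma e+\Pi,\qquad \dot f=-2\sigma f+\Pi,\qquad \Pi:=-2\re\ip{z}{mVp}.
\end{equation}
The same term $\Pi$ appears in both equations, and~\eqref{eq:storage} gives
\[
|\Pi|\leq2\kappa\|M\|\sqrt{ef}\leq\kappa\|M\|(e+f).
\]
We introduce the total, outgoing and incoming energies
\begin{gather*}
\mathcal N:=\int_0^T(e+f)\dd t,\\
\mathcal O:=\sum_{j=1}^N\big(e(t_j^-)+f(t_{j-1}^+)\big),\qquad
\mathcal I:=\sum_{j=1}^N\big(e(t_{j-1}^+)+f(t_j^-)\big).
\end{gather*}
Here $\mathcal N>0$, because $p\neq0$. We have $e(0)=f(T)=0$, and at each interface $e(t_j^+)=|\mu|^{-2}e(t_j^-)$ and $f(t_j^-)=|\mu|^{-2}f(t_j^+)$. Integrating $\dot e-\dot f$ over all subdomains therefore gives
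\begin{equation}\label{eq:balance}
\mathcal O-2\sigma\mathcal N=\mathcal I\leq|\mu|^{-2}\mathcal O .
\end{equation}
To compare $\mathcal O$ with $\mathcal N$, let $x:=(t-t_{j-1})/h_j$ on $I_j$. Integrating the derivative of $xe-(1-x)f$ with the help of~\eqref{eq:ef}, we find
\[
e(t_j^-)+f(t_{j-1}^+)=\int_{I_j}\Big(\frac{e+f}{h_j}+2\sigma\big(xe+(1-x)f\big)+(2x-1)\Pi\Big)\dd t .
\]
If $\sigma<0$, then $\mathcal O\leq(h_{\min}^{-1}+\kappa\|M\|)\mathcal N$, and $\mathcal O>0$ by~\eqref{eq:balance}. If $\sigma>0$, then $\mathcal O\geq(h_{\max}^{-1}-\kappa\|M\|)\mathcal N$. Dividing~\eqref{eq:balance} by $\mathcal O$ bounds $|\mu|$ in these two cases.

If $\sigma=0$, the first case applies to $A+s$ for every $s>0$, and shows that $L_s(\kappa\mu^{2n},\kappa\mu^{-2n})$ is invertible for $|\mu|\geq1$. We let $s\to0$ and use Lemma~\ref{lem:hurwitz} in the variable $\mu\in\CC\setminus\{0\}$, the limit being invertible at $\mu=1$. It follows that $\rho\leq1$. We have proved the following estimates.

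\begin{theorem}\label{thm:bound}
Assume that $(A+\sigma,B,C)$ is passive on $(0,T)$. For every $\nu>0$ and every decomposition, the convergence factor of~\eqref{eq:SD} satisfies
\begin{align}
\rho^{-2}&\geq1+\frac{2|\sigma|}{h_{\min}^{-1}+\kappa\|CB\|}&&\text{if }\sigma\leq0,\label{eq:neg}\\
\rho^{-2}&\geq1-\frac{2\sigma}{h_{\max}^{-1}-\kappa\|CB\|}&&\text{if }\sigma>0\text{ and }\kappa\|CB\|h_{\max}<1 .\label{eq:pos}
\end{align}
\end{theorem}

When $\sigma<0$, no relaxation is needed. If the same $\sigma<0$ works for all $T$, then~\eqref{eq:neg} is independent of $N$ and $T$ for fixed $h_{\min}$, and the method is weakly scalable in the sense of~\cite{LuVanzan}. For $B=C=I$ and a symmetric matrix $A$ with smallest eigenvalue $d>0$, we can take $\sigma=-d$. The resulting bound $\rho^2\leq1-2d\sqrt\nu+O(\nu)$ agrees to this order with the two-subdomain factor computed in~\cite{GanderLu}.

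\section{Nearly uniform decompositions}\label{sec:4}

On a fine decomposition, the coefficient $\kappa\mu^{2n}$ in Lemma~\ref{lem:eig} can oscillate rapidly, and the compact operator $G$ then sees only its local average. We can prescribe this average by varying the subdomain lengths in phase with the oscillation. This motivates the following definition. We say that a complex function $m\in L^\infty(0,T)$ \emph{resonates at} $s\in\R$ if $L_s(m,\bar m)$ is singular, and we set
\begin{equation}\label{eq:nustar}
\nu_*:=\sup\{\|m\|_\infty^{-2}:\ m\text{ resonates at some }s>0\},
\end{equation}
with $\nu_*=0$ if there is no such $m$. Since $\|G_s\|\leq\int_0^Te^{-st}\|g(t)\|\dd t$, the number $\nu_*$ is finite, and a given $m$ does not resonate at large $s$.

Suppose that $m$ resonates at $s_0\in\R$, and that $\sqrt\nu\|m\|_\infty\leq r<1$. For each $N$, we put $H:=T/N$, $\omega:=N^{1/4}$ and $\xi(x):=\kappa^{-1}m(x)e^{-2i\omega x}$, and define
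\[
P:=\re\frac{1+\xi}{1-\xi}=1+\sum_{l\geq1}(\xi^l+\bar\xi^l),\qquad
\chi(x):=T\,\frac{\int_0^xP}{\int_0^TP},\qquad t_j:=\chi(jH).
\]
Since $\frac{1-r}{1+r}\leq P\leq\frac{1+r}{1-r}$, this decomposition satisfies
\begin{equation}\label{eq:ratio}
\frac{h_{\max}}{h_{\min}}\leq\Big(\frac{1+r}{1-r}\Big)^2 .
\end{equation}
The series for $P$ converges uniformly in $x$ and $N$. As $N\to\infty$, the Riemann--Lebesgue lemma thus gives $P\rightharpoonup1$ and $\kappa e^{2i\omega x}P\rightharpoonup m$ in the weak-$*$ topology of $L^\infty(0,T)$. In particular, $\chi(x)\to x$ uniformly.

For $s\in\CC$, let $\mu:=e^{H(s+i\omega)}$. We have $|Hn(\chi(x))-x|\leq H$ and $H\omega\to0$. For every continuous $\varphi$, the substitution $t=\chi(x)$ then yields
\[
\int_0^T\kappa\mu^{2n(t)}\varphi(t)\dd t=\int_0^T\kappa e^{2(s+i\omega)x}P(x)\varphi(x)\dd x+o(1).
\]
The same holds with the signs of the exponents reversed. As the coefficients are bounded and $P$ is real, we conclude that
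\begin{equation}\label{eq:weak}
\kappa\mu^{2n}\rightharpoonup me^{2st},\qquad \kappa\mu^{-2n}\rightharpoonup\bar me^{-2st}\qquad\text{weak-$*$ in }L^\infty(0,T).
\end{equation}

To turn this into norm convergence, we use the polar decomposition of $G$ to write $G=K_1K_2$, where $K_2:=|G|^{1/2}$ and $K_1$ are compact. The operator $L(\alpha,\beta)$ is singular if and only if
\[
I+(K_2\alpha K_2^*)(K_1^*\beta K_1)
\]
is singular. Let $\Phi_N(s)$ and $\Phi(s)$ denote the latter operator for the coefficients on the left and on the right in~\eqref{eq:weak}. The multiplication operators converge in the weak operator topology, and they stand between compact operators. Hence $\Phi_N(s)\to\Phi(s)$ in norm. These functions are entire and locally uniformly bounded, so the convergence is locally uniform in $s$.

By~\eqref{eq:shift}, $\Phi$ is singular at $s_0$ and invertible at large real $s$. Lemmas~\ref{lem:hurwitz} and~\ref{lem:eig} therefore provide eigenvalues $\mu_N=e^{H(s_N+i\omega)}$ of $S$ with $s_N\to s_0$. Since $(H\omega)^2=o(H)$, we arrive at the next statement.

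\begin{lemma}\label{lem:realize}
Let $m$ resonate at $s_0\in\R$, and let $\sqrt\nu\|m\|_\infty\leq r<1$. For every large $N$, there is a decomposition into $N$ subdomains satisfying~\eqref{eq:ratio} for which $S$ has an eigenvalue $\mu_N$ such that both $\re\mu_N$ and $|\mu_N|$ are equal to $1+s_0T/N+o(1/N)$.
\end{lemma}

Conversely, we want the absence of resonances to exclude eigenvalues with $|\mu|>1$. In Lemma~\ref{lem:eig}, such eigenvalues produce weights that grow by jumps, whereas the weight $e^{2st}$ grows evenly. We bridge this difference by a continuation argument known from stability tests for multidimensional filters~\cite{Strintzis1977}.

Fix $m$, and assume that no function with the same modulus as $m$ resonates at any $s>0$. Given points $\tau_1,\dots,\tau_J\in(0,T)$ and nonzero complex numbers $\zeta_1,\dots,\zeta_J$, let $\Psi(t):=\prod_{\tau_l<t}\zeta_l$ and
\[
\Phi(s,\zeta):=\Psi L_s(m\Psi^{-2},\bar m\Psi^2)\Psi^{-1}
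=I+m(\Psi^{-1}G_s^*\Psi)\,\bar m\,(\Psi G_s\Psi^{-1}).
\]
By causality, the right-hand side is a polynomial in $\zeta$, and we extend it to the closed unit polydisc. It is invertible for $s>0$ on the torus $|\zeta_1|=\dots=|\zeta_J|=1$, by our assumption.

Consider the set of $s>0$ for which $\Phi(s,\cdot)$ is invertible on the whole closed polydisc. This set is open. It contains all large $s$, because both operators in parentheses have norm at most $\int_0^Te^{-st}\|g(t)\|\dd t$. For $s$ in the set, the maximum principle bounds $\|\Phi(s,\zeta)^{-1}\|$ by its maximum on the torus, which is a locally bounded function of $s\in(0,\infty)$. The set is therefore also closed in $(0,\infty)$, and so it equals $(0,\infty)$. Taking real $\zeta_l\in(0,1]$ proves the following.

\begin{lemma}\label{lem:steps}
Assume that no function with the same modulus as $m$ resonates at any $s>0$. Then $L_s(me^{2\phi},\bar me^{-2\phi})$ is invertible for every $s>0$ and every nondecreasing real step function $\phi$.
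\end{lemma}

Let $\nu>0$ with $\nu\geq\nu_*$, and let $0<\kappa'<\kappa$. By~\eqref{eq:nustar}, no function of modulus $\kappa'$ resonates at any $s>0$. Lemma~\ref{lem:steps} with $\phi=n\log|\mu|$ shows that $L_s(\kappa'\mu^{2n},\kappa'\mu^{-2n})$ is invertible for $|\mu|\geq1$ and $s>0$, on any decomposition. Letting $s\to0$ and $\kappa'\to\kappa$, we obtain $\rho\leq1$ from Lemma~\ref{lem:hurwitz}.

If instead $\sqrt{\nu/\nu_*}<r<1$, then~\eqref{eq:nustar} provides a function $m$ with $\sqrt\nu\|m\|_\infty<r$ that resonates at some $s_0>0$. Lemma~\ref{lem:realize} gives $\re\mu_N>1$ for large $N$. The number $\nu_*$ is thus a sharp threshold.

\begin{theorem}\label{thm:threshold}
Let $\nu>0$, and let $\nu_*\in[0,\infty)$ be given by~\eqref{eq:nustar}.
\begin{itemize}
\item[(i)] If $\nu\geq\nu_*$, then $\rho\leq1$ on every decomposition, and~\eqref{eq:relax} converges for every $\theta\in(0,1)$.
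\item[(ii)] If $\nu<\nu_*$ and $\sqrt{\nu/\nu_*}<r<1$, then for every large $N$ there is a decomposition into $N$ subdomains satisfying~\eqref{eq:ratio} on which~\eqref{eq:relax} diverges for every $\theta>0$.
\end{itemize}
\end{theorem}

When $\nu_*>0$, relative variations of order $\sqrt\nu$ in the subdomain lengths are therefore enough to destroy convergence for small $\nu$.

\section{Necessity of passivity}\label{sec:5}

We now assume that $\nu_*=0$ and prove that the system is passive. Lemma~\ref{lem:steps} is then available for every $m$. We use short, strong pulses for $m$, which sample the impulse response at finitely many times. We fix $s>0$ and times $0\leq\tau_1<\dots<\tau_J<T$.

\paragraph{Short pulses.}
We call $(2j-2,2j)$ the $j$th block of the interval $(0,2J)$. For small $\delta\geq0$, we define $\vartheta_\delta(x):=\tau_j+\delta(x-2j+2)$ on this block, and
\[
(\Gamma_\delta u)(x):=\int_0^xg_s\big(\vartheta_\delta(x)-\vartheta_\delta(x')\big)u(x')\dd x' .
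\]
Let $a$ and $b$ be step functions with nonzero real values $a_l$ and $b_l$ on $(l-1,l)$, such that
\begin{equation}\label{eq:ab}
0<a_1/b_1<a_2/b_2<\dots<a_{2J}/b_{2J}.
\end{equation}
On $L^2(0,2J;U\times Z)$, we consider the self-adjoint operator
\[
\mathcal H_\delta:=\begin{pmatrix}1/a&\Gamma_\delta^*\\ \Gamma_\delta&-1/b\end{pmatrix}.
\]

Let $\delta>0$ and $\mathcal H_\delta(u,v)=0$, so that $v=b\Gamma_\delta u$ and $u=-a\Gamma_\delta^*v$. We define $\tilde u$, $\alpha$ and $\beta$ on $(0,T)$ by
\[
(\tilde u,\alpha,\beta)\circ\vartheta_\delta=\delta^{-1}(u,a,b),
\]
and by zero outside the image of $\vartheta_\delta$. A change of variables gives $L_s(\alpha,\beta)\tilde u=0$. By~\eqref{eq:ab}, we can write $\alpha=me^{2\phi}$ and $\beta=me^{-2\phi}$, where $m$ is real and $\phi$ is a nondecreasing step function. Lemma~\ref{lem:steps} shows that $u=0$, and then $v=0$. Since $\Gamma_\delta$ is compact, $\mathcal H_\delta$ is invertible.

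For real $\eta$, the operator $\mathcal H_\delta-\eta$ has the same form, with $1/a$ and $1/b$ replaced by $1/a-\eta$ and $1/b+\eta$. The strict inequalities~\eqref{eq:ab} persist for $|\eta|<\eta_0$, where $\eta_0>0$ depends only on $a$ and $b$. Thus $\mathcal H_\delta$ has no spectrum in $(-\eta_0,\eta_0)$, that is,
\[
\|\mathcal H_\delta(u,v)\|\geq\eta_0\|(u,v)\| .
\]
As $\delta\to0$, dominated convergence gives $\Gamma_\delta\to\Gamma_0$ and $\Gamma_\delta^*\to\Gamma_0^*$ strongly. The inequality passes to the limit, so the self-adjoint operator $\mathcal H_0$ is invertible whenever~\eqref{eq:ab} holds.

\paragraph{Pulses of alternating sign.}
For $\ell>0$ and $q\in(0,1)$, we choose
\[
a_l:=(-1)^l\ell q^{-2l-1},\qquad b_l:=(-1)^l\ell q^{2l+1},
\]
which satisfy~\eqref{eq:ab}. On $U\times Z$, we introduce
\[
\cM:=\begin{pmatrix}0&M^*\\ M&0\end{pmatrix},\qquad Q:=\diag(q,q^{-1}),\qquad \Sigma:=\diag(1,-1).
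\]
We multiply $\mathcal H_0$ on both sides by the operator equal to $Q^{-2j}$ on the $j$th block. Since $\vartheta_0$ is constant on each block, the result is
\begin{equation}\label{eq:split}
\mathcal D+\mathcal P^*\mathcal F\mathcal P .
\end{equation}
Here $\mathcal P$ maps $(u,v)$ to its $J$ integrals over the blocks, and $\mathcal F$ is the self-adjoint operator on $(U\times Z)^J$ with quadratic form
\[
2\re\sum_{i>j}q^{2(i-j)}\ip{g_s(\tau_i-\tau_j)u_j}{v_i}.
\]
The operator $\mathcal D$ acts on each block, identified with $(0,2)$, by
\[
\mathcal D(u,v)(x)=\Big(\frac{u(x)}{\hat a(x)}+M^*\!\int_x^2v,\ \ M\!\int_0^xu-\frac{v(x)}{\hat b(x)}\Big),
\]
where $\diag(\hat a,\hat b)$ equals $-\ell Q$ on $(0,1)$ and $\ell Q^{-1}$ on $(1,2)$. The operator~\eqref{eq:split} is invertible, and the case $J=1$ shows that $\mathcal D$ is invertible too.

We next compute $\mathcal P\mathcal D^{-1}\mathcal P^*$. On one block, let $\mathcal D(u,v)$ be a constant $f=(f_1,f_2)$. The function $w:=(u/\hat a,v/\hat b)$ is then continuous and satisfies
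\[
w'=\cM(u,v),\qquad w_1(2)=f_1,\qquad w_2(0)=-f_2 .
\]
As $\cM Q=Q^{-1}\cM$, the equation reads $w'=-\ell Q^{-1}\cM w$ on $(0,1)$ and $w'=\ell Q\cM w$ on $(1,2)$. Since $(Q^{\pm1}\cM)^2=\cM^2$, its solution is
\[
w(1\pm x)=\big(\cosh(\ell x\cM)+Q^{\pm1}\sinh(\ell x\cM)\big)w(1),\qquad 0\leq x\leq1 .
\]
The boundary conditions give $\Sigma f=(\cosh(\ell\cM)+q\sinh(\ell\cM))w(1)$. Because $\Sigma\cM=-\cM\Sigma$, this means
\[
f=\big(\cosh(\ell\cM)-q\sinh(\ell\cM)\big)\Sigma w(1).
\]
In the integral of $(u,v)$, the hyperbolic sines cancel, and we find
\begin{align*}
\int_0^2(u,v)\dd x&=\ell\int_0^1\big(Q^{-1}w(1+x)-Qw(1-x)\big)\dd x\\
&=(q^{-1}-q)\frac{\sinh(\ell\cM)}{\cM}\,\Sigma w(1).
\end{align*}
All functions of the self-adjoint operator $\cM$ are understood by continuity at zero. Hence $\mathcal P\mathcal D^{-1}\mathcal P^*$ acts on each component of $(U\times Z)^J$ as the inverse of
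\[
R:=\frac{\cM\coth(\ell\cM)-q\cM}{q^{-1}-q}.
\]
The invertibility of~\eqref{eq:split} implies that of $I+\mathcal P\mathcal D^{-1}\mathcal P^*\mathcal F$. We conclude that $R+\mathcal F$ is invertible for all $\ell>0$ and $q\in(0,1)$.

\paragraph{From invertibility to positivity.}
For real $x$, we have
\begin{equation}\label{eq:coth}
0<x\coth(\ell x)-|x|\leq1/\ell .
\end{equation}
The spectrum of $\cM$ is compact. For fixed $\ell$, the lower bound of $R$ therefore tends to $+\infty$ as $q\to1$, while $\mathcal F$ stays bounded. Thus $R+\mathcal F$ is positive for $q$ near one. This self-adjoint operator is invertible and norm continuous in $q$, so it is positive for all $q\in(0,1)$. We now fix $q$ and let $\ell\to\infty$. By~\eqref{eq:coth},
\[
\frac{|\cM|-q\cM}{q^{-1}-q}+\mathcal F\geq0 .
\]
On the kernel of $|\cM|-\cM$, the first term equals $\frac q{1+q}\cM$. Letting $q\to1$, we obtain
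\begin{equation}\label{eq:sampled}
\sum_{j}\re\ip{Mu_j}{v_j}+2\re\sum_{i>j}\ip{g_s(\tau_i-\tau_j)u_j}{v_i}\geq0
\end{equation}
whenever all pairs $(u_j,v_j)$ belong to this kernel.

Let $M=V|M|$ be the polar decomposition, so that $\ker V=\ker M$ and the range of $V$ is $(\ker M^*)^\perp$. Since $|\cM|=\diag(|M|,|M^*|)$, the kernel contains every pair $(u,Vu+v_0)$ with $u\in U$ and $v_0\in\ker M^*$.

We first take $J=2$, $\tau_1=0$ and $\tau_2=t$. With the pairs $(u,Vu)$ and $(0,v_0)$, the left-hand side of~\eqref{eq:sampled} is affine in $v_0$, which forces $g(t)u\perp\ker M^*$. With the pairs $(u_0,0)$ and $(u,Vu)$, where $u_0\in\ker M$, we get $V^*g(t)u_0=0$ in the same way. Therefore
\begin{equation}\label{eq:range}
g(t)=VV^*g(t)V^*V,\qquad 0\leq t<T .
\end{equation}
Finally, let $u:[0,T]\to U$ be continuous, and take $\tau_j=(j-1)T/J$, $u_j=(T/J)u(\tau_j)$ and $v_j=Vu_j$. The first sum in~\eqref{eq:sampled} is $O(1/J)$, and the second is a Riemann sum. As $J\to\infty$, we find $\re\int_0^T\ip{G_su}{Vu}\dd t\geq0$. Letting $s\to0$ and using the density of continuous functions gives~\eqref{eq:passive}.

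We have shown that $\nu_*=0$ implies passivity, which is the implication from (iv) to (i) below. Theorem~\ref{thm:bound} leads from (i) to (ii), statement (iii) is weaker than (ii), and Theorem~\ref{thm:threshold} leads from (iii) to (iv). This proves our main result.

\begin{theorem}\label{thm:main}
For problem~\eqref{eq:model}, under the assumptions of Section~\ref{sec:1}, the following statements are equivalent.
\begin{itemize}
\item[(i)] The system $(A,B,C)$ is passive on $(0,T)$.
\item[(ii)] The Schwarz iteration~\eqref{eq:relax} converges for every $\nu>0$, every decomposition of $(0,T)$ and every $\theta\in(0,1)$.
\item[(iii)] There are $\varepsilon>0$ and arbitrarily small values of $\nu$ such that, on every decomposition with $h_{\max}\leq(1+\varepsilon)h_{\min}$, it converges for some $\theta>0$.
\item[(iv)] The threshold $\nu_*$ is zero.
\end{itemize}
In this case, one can take for $V$ in Definition~\ref{def:passive} the polar factor of $CB$, and~\eqref{eq:sampled} and~\eqref{eq:range} hold.
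\end{theorem}

Applying this theorem to shifted systems makes it quantitative. Let $\rho_N(\nu,\varepsilon)$ be the supremum of $\rho$ over the decompositions into $N$ subdomains with $h_{\max}\leq(1+\varepsilon)h_{\min}$. Their lengths lie between $(1+\varepsilon)^{-1}T/N$ and $(1+\varepsilon)T/N$. If $(A+\sigma,B,C)$ is passive, then~\eqref{eq:neg} and~\eqref{eq:pos} give for every $\nu$
\[
\limsup_{N\to\infty}\frac NT\log\rho_N(\nu,\varepsilon)\leq\sigma+\varepsilon|\sigma| .
\]
If $\sigma<\sigma_*$, then $(A+\sigma,B,C)$ is not passive. By Theorem~\ref{thm:main} for this system, some $m$ resonates for the original system at a point $s_0>\sigma$. For every $\varepsilon>0$ and all sufficiently small $\nu$, Lemma~\ref{lem:realize} then gives
\[
\liminf_{N\to\infty}\frac NT\log\rho_N(\nu,\varepsilon)\geq s_0>\sigma .
\]
Letting $\sigma$ approach $\sigma_*$ in these two bounds, we find the exact exponent.

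\begin{theorem}\label{thm:exponent}
Under the assumptions of Section~\ref{sec:1}, we have in $[-\infty,+\infty]$
\[
\lim_{\varepsilon\to0}\ \sup_{\nu>0}\ \limsup_{N\to\infty}\ \frac NT\log\rho_N(\nu,\varepsilon)=\sigma_* .
\]
\end{theorem}

In this sense, the worst convergence factor on fine, nearly uniform decompositions is $\exp(\sigma_*T/N)$ when $\sigma_*$ is finite. The same number measures the speed of convergence when it is negative and the speed of divergence when it is positive.

\begin{remark}
The alternating version used in~\cite{GanderLu} imposes $y_j^k(t_{j-1})=y_{j-1}^k(t_{j-1})$ and iterates on the interface values of $\lambda$. For an eigenvalue $\mu'\neq0$, the derivation of Lemma~\ref{lem:eig} leads to $L(\kappa(\mu')^{n},\kappa(\mu')^{-n})$. The nonzero eigenvalues are thus the squares of those of $S$. The eigenvalues in Lemma~\ref{lem:realize} satisfy $\re\mu_N^2=1+2s_0T/N+o(1/N)$. Theorems~\ref{thm:threshold} and~\ref{thm:main} therefore also hold for this version, and its exponent is $2\sigma_*$.
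\end{remark}

\section{Examples and comments}\label{sec:6}

We first express passivity in terms of the state. Suppose that a bounded, self-adjoint and coercive operator $X$ satisfies
\begin{equation}\label{eq:X}
XBB^*X=C^*C,
\end{equation}
and write $\|y\|_X^2:=\ip{Xy}{y}$. Since $\|Cy\|=\|B^*Xy\|$, there is a partial isometry $V$ with $C=VB^*X$ and $V^*C=B^*X$. If $e^{-t(A+\sigma)}$ is a contraction in the norm $\|\cdot\|_X$, the energy inequality for $\dot y+(A+\sigma)y=Bu$ with $y(0)=0$ gives
\[
\re\int_0^T\ip{G_\sigma u}{Vu}\dd t=\re\int_0^T\ip{Xy}{Bu}\dd t\geq\tfrac12\|y(T)\|_X^2 .
\]
The system $(A+\sigma,B,C)$ is then passive for every $T$.

If $B$ and $C$ are invertible, then $X:=(B^*)^{-1}|CB|B^{-1}$ solves~\eqref{eq:X}, and the corresponding $V$ is the polar factor of $CB$. This $X$ is the geometric mean of $(BB^*)^{-1}$ and $C^*C$. In this case the contraction property is also necessary. Indeed, if $(A+\sigma,B,C)$ is passive, then~\eqref{eq:sampled} with $J=2$, $v_j=Vu_j$ and $y_j:=Bu_j$ gives, as $s\to0$,
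\[
\|y_1\|_X^2+\|y_2\|_X^2+2\re\ip{Xe^{-t(A+\sigma)}y_1}{y_2}\geq0,\qquad 0<t<T,
\]
and we take $y_2=-e^{-t(A+\sigma)}y_1$. Since a semigroup is contractive exactly when its generator is dissipative, we obtain a formula for the exponent.

\begin{corollary}\label{cor:mean}
Assume that $B$ and $C$ are invertible, and let $X=(B^*)^{-1}|CB|B^{-1}$. For every $T>0$,
\[
\sigma_*=-\inf_{0\neq y\in D(A)}\frac{\re\ip{XAy}{y}}{\ip{Xy}{y}},
\]
and $\nu_*=0$ if and only if this number is nonpositive.
\end{corollary}

For a matrix $A$ and $B=C=I$, the condition is $A+A^*\geq0$. The symmetry assumed in~\cite{GanderLu} is thus not needed, whereas positive eigenvalues alone are not enough.

For general real matrices with $(A,B)$ controllable and $(A,C)$ observable, the range of $C$ is spanned by the ranges of $g(t)$. We can then apply the positive real lemma~\cite{Willems1972} to $(A,B,V^*C)$, with $V$ the polar factor of $CB$. It states that a controllable and observable system with output $V^*Cy$ satisfies~\eqref{eq:passive} for all $T$ if and only if some matrix $X>0$ satisfies $XA+A^*X\geq0$ and $XB=C^*V$. Consequently, the under-relaxed method converges for all $\nu$, all $T$ and all decompositions if and only if there is a matrix $X>0$ with
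\[
XA+A^*X\geq0,\qquad XBB^*X=C^*C .
\]

We next consider the heat equation on a bounded connected open set $\Omega$. We take $Y=U=Z=L^2(\Omega)$ and $A=-\Delta$ with homogeneous Dirichlet conditions, and denote the smallest eigenvalue by $d>0$. Let $B$ and $C$ be multiplication by nonzero, nonnegative functions $b,c\in L^\infty(\Omega)$. If $b=c$, then~\eqref{eq:X} holds with $X=I$, and $(A-d,B,C)$ is passive.

In general, the polar factor of $CB$ is multiplication by the indicator function of $\{bc>0\}$. The integral kernel of $g(t)$ is $c(x)k_t(x,x')b(x')$, where the heat kernel $k_t$ is strictly positive. If some shift of the system is passive, then~\eqref{eq:range} forces $\{b>0\}=\{c>0\}$ up to a null set.

Finally, if $b$ and $c$ are bounded away from zero, Corollary~\ref{cor:mean} applies with $X=c/b=:e^{2\psi}$. For Lipschitz $\psi$, the substitution $y=e^{-\psi}\varphi$ gives
\[
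\re\ip{XAy}{y}=\int_\Omega\big(|\nabla\varphi|^2-|\nabla\psi|^2|\varphi|^2\big)\dd x,\qquad \ip{Xy}{y}=\|\varphi\|^2,
\]
and these functions $\varphi$ are dense in $H_0^1(\Omega)$. We collect the three cases.

\begin{corollary}\label{cor:heat}
For this heat control problem and any $T>0$, the following holds.
\begin{itemize}
\item[(i)] If $b=c$, the method converges without relaxation for all $\nu$ and all decompositions, and~\eqref{eq:neg} holds with $\sigma=-d$.
\item[(ii)] If $\{b>0\}$ and $\{c>0\}$ differ by a set of positive measure, then $\nu_*>0$ and $\sigma_*=+\infty$.
\item[(iii)] If $b$ and $c$ are bounded away from zero and $\psi=\frac12\log(c/b)$ is Lipschitz, then $-\sigma_*$ is the smallest Dirichlet eigenvalue of $-\Delta-|\nabla\psi|^2$. We have $\nu_*=0$ if and only if this eigenvalue is nonnegative.
\end{itemize}
\end{corollary}

When $b$ and $c$ are indicator functions, convergence for all $\nu$ and all decompositions thus requires the control and observation regions to coincide. Even a local control with observation of the whole domain fails this test. Smooth weights can fail it too. For $\Omega=(0,1)$, $b=1$ and $c(x)=e^{ax}$, we find $\sigma_*=a^2/4-\pi^2$, so that $\nu_*=0$ exactly when $|a|\leq2\pi$. These failures survive semi-discretization in space whenever the discrete input-output operators converge to $G$ in norm. By Lemmas~\ref{lem:eig} and~\ref{lem:hurwitz}, the same $\nu$ and the same decomposition then give an eigenvalue with $\re\mu>1$ on all sufficiently fine meshes.

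Our divergence results concern the stationary iteration on constructed decompositions with many subdomains. They do not assert divergence for two subdomains or for exactly equal lengths, and they do not exclude using the method as a preconditioner. Final targets and unbounded operators, such as those of boundary control before discretization, lie outside our assumptions. A natural next question is which property replaces passivity for the Robin conditions of~\cite{Gander2016,Kwok2017}, and for their Neumann counterparts proposed in~\cite{GanderLu}.

\end{document}
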